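# Sharp limits of scheduled sanctions in a population with corrupt enforcers and violators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enforcers who live on bribes can protect a public good only while there are violators to pay them. In the replicator model of Liu, Chen and Szolnoki this can produce an attracting heteroclinic cycle, with outbreaks of defection that lengthen by a factor $\Lambda>1$. Here we determine how much can be gained in this regime by varying fines, bribes and bribery probabilities in time. We assume that sanctions are bounded and that enforcers receive at most a fixed share of them, smaller than one. We measure defection by the upper limit of its time average, and find three exact optima. First, no periodic schedule improves on the best constant one, except on a null set of initial states. Second, the best aperiodic schedule replaces $\Lambda$ by $\sqrt\Lambda$ in the formula for defection, and by $\Lambda^{1/(k+1)}$ if $k$ classes of violators can be charged separately. This lower bound holds for almost every initial state, and on any given compact set of interior states one explicit schedule attains it. Third, a regulator who knows the state exactly does strictly better, and can replace $\Lambda$ by one.

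## 1. Introduction

Many societies protect public goods through institutions that punish free riders. The public goods game with pool punishment is a standard model of such institutions [16]. Both theory and experiment show that they are weakened when enforcers can be bribed [1, 10, 14].

Liu, Chen and Szolnoki [12] studied cooperators, defectors and pool punishers when bribes are offered and accepted at random. They found that cooperation can survive at a stable equilibrium, on closed orbits, or near an attracting heteroclinic cycle. The first outcome requires punishers to receive more than defectors lose, and the second requires the two amounts to be equal. If any part of the sanctions is lost, only the third remains. Defection then returns in ever longer outbreaks, and its time average does not converge [6]. The authors close by asking how anti-corruption measures should be designed.

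Later work has added anti-corruption control to such models [11]. Optimal and adaptive feedback has been developed for other replicator equations [7, 18, 20], and heteroclinic cycles have been studied under periodic forcing [9, 17]. However, a regulator may be unable to observe how many people offend or take bribes, while being free to announce any timetable of sanctions. To our knowledge, the best result that such a timetable can achieve has not been determined.

In this work we determine it exactly, in the heteroclinic regime of [12], for bounded sanctions of which at least a fixed positive share is lost. The answer is given by one explicit decreasing sequence $\eta_1>\eta_2>\dots>\eta_\infty$. In the original three-strategy model, the least upper average of defection that can be secured on a set of initial states of positive volume is $\eta_1$ for periodic schedules and $\eta_2$ for arbitrary schedules. With $k$ classes of violators, arbitrary schedules give $\eta_{k+1}$. Exact knowledge of the state gives $\eta_\infty$.

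The reason is geometric. Ending a deep outbreak expands volume in logarithmic coordinates by a factor of about $\Lambda$ or more, whereas the volume available at time $T$ is of order $T^{k+1}$. This limits the number of outbreaks and forces them to be long. To attain the bound we construct a schedule that spreads the expansion equally over all $k+1$ directions.

## 2. Model and method

### 2.1. Public goods game

We recall the game of [12]. Groups of size $N$ are drawn from an infinite well-mixed population. Cooperators ($C$) and punishers ($P$) contribute $c$, and defectors ($D$) contribute nothing. Contributions are multiplied by $r\in(1,N)$ and shared. Punishers also pay $G>0$.

A defector offers a bribe with probability $q$, and a punisher accepts with probability $p$. If both do so, the defector pays $h$ and the punisher receives $b$. Otherwise the defector pays the fine $B$. Put

$$
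\delta=c-\frac{rc}{N},\qquad a=(N-1)[(1-pq)B+pqh],\qquad s=(N-1)pqb .
$$

If $x,y,z$ are the frequencies of $C,D,P$, the expected payoffs satisfy $P_D-P_C=\delta-az$ and $P_P-P_C=-G+sy$.

We allow $k\ge1$ defecting strategies $D_1,\dots,D_k$, called classes. They behave identically in the public goods game, but each has its own pair $(a_i,s_i)$. The model of [12] is the case $k=1$.

Write $\gamma=\delta+G$, fix numbers $A>S>\gamma$, and set

$$
\kappa=\frac SA,\qquad \sigma=S-\gamma,\qquad \Lambda=\frac{A-\gamma}{S-\gamma}>1 .
$$

A *schedule* is a family of measurable functions of time with

$$
0\le a_i(t)\le A,\qquad 0\le s_i(t)\le\kappa\,a_i(t). \tag{2.1}
$$

For example, (2.1) covers every time dependence of $p,q,b,h,B$ with $0\le b\le h\le B\le A/(N-1)$ and $pq\le\kappa$.

For the constant choice $(a,s)=(A,S)$, the inequalities $A>S>\gamma$ are the conditions for the attracting heteroclinic cycle in [12], and $\Lambda$ is the saddle ratio computed there. Our constructions use only $s_i=\kappa a_i$. They can therefore be realized by keeping $p,q$ fixed and scaling $B,h,b$ together within each class.

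### 2.2. Replicator equation

Let $y_i$ be the frequency of $D_i$, and let $y=\sum_i y_i$. All initial states are taken in the interior of the simplex. In the coordinates $u_i=\log(y_i/x)$ and $v=\log(z/x)$, the replicator equation is

$$
\dot u_i=\delta-a_i(t)z,\qquad \dot v=-G+\sum_i s_i(t)y_i. \tag{2.2}
$$

We write $\xi=(u_1,\dots,u_k,v)\in\mathbb R^{k+1}$. This change of coordinates preserves Lebesgue null sets.

The accumulated defection and the accumulated loss from sanctions are

$$
Y(T)=\int_0^Ty\,dt,\qquad W(T)=\int_0^T\sum_i(a_i-s_i)y_iz\,dt .
$$

The function $W$ is nondecreasing. We define

$$
\eta=\limsup_{T\to\infty}\frac{Y(T)}T,\qquad \omega=\limsup_{T\to\infty}\frac{W(T)}{\log T}.
$$

The regulator wants $\eta$ to be small. All optimal values will have the form

$$
\eta_m=\frac{G}{S-\delta\,(1-\Lambda^{-1/m})}\quad(0<m<\infty),\qquad \eta_\infty=\frac GS. \tag{2.3}
$$

These numbers are smaller than one and strictly decreasing in $m$.

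## 3. Theoretical analysis

### 3.1. Lower bounds on defection

We first bound the loss $W$. The use of volume in logarithmic coordinates goes back to Eshel and Akin [5]. Cheung and Piliouras [3] compared its growth with a polynomial upper bound, and we do the same.

**Theorem 3.1.** *Under every schedule, $\omega\le k+1$ for almost every initial state. If the schedule is periodic, then $\omega\le k$ for almost every initial state.*

*Proof.* Since $\partial z/\partial u_i=\partial y_i/\partial v=-y_iz$, the divergence of (2.2) is $\dot W$. By Liouville's formula, the solution map $\varphi_T$ is a diffeomorphism with Jacobian $\exp W(T)$. The velocities in (2.2) are bounded. Hence, for every ball $K$,

$$
\int_K\exp W(T)\,d\xi=\operatorname{vol}\varphi_T(K)=O(T^{k+1}).
$$

Suppose that $\int_F\exp W(T)\,d\xi=O(T^m)$ for a measurable set $F$, along the times $T=2^nT_0$. The subset of $F$ on which $\exp W(2^nT_0)>n^22^{nm}$ then has volume $O(n^{-2})$. The Borel–Cantelli lemma and the monotonicity of $W$ give $\omega\le m$ almost everywhere on $F$. This proves the first assertion.

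Now let the schedule have period $T_0$, and put $\Phi=\varphi_{T_0}$. Let $K_\infty$ be the set of points of $K$ that return to $K$ infinitely often under $\Phi$. For $j\ge0$, let $K_j$ be the set of points of $K$ whose last visit occurs at step $j$.

The first return map of $K_\infty$ is injective, because $\Phi$ is injective. Its iterates are therefore injective too. If $n_l(\xi)$ denotes the $l$-th return time, a change of variables gives

$$
\int_{K_\infty}\exp W(n_lT_0)\,d\xi\le\operatorname{vol}K_\infty\qquad\text{for every }l.
$$

Thus $W\equiv0$ almost everywhere on $K_\infty$.

For finite $j$, the sets $\Phi^nK_j$ with $n\ge0$ are pairwise disjoint. Those with $l\le n<2l$ lie in a ball of radius $O(l)$, and each has volume at least $\int_{K_j}\exp W(lT_0)\,d\xi$. This integral is therefore $O(l^k)$, and $\omega\le k$ almost everywhere on $K_j$. ∎

Next we show that a small loss forces a high level of defection. This statement has no exceptional set. It also applies to policies that depend on the state, since along one trajectory such a policy is a schedule.

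**Theorem 3.2.** *Every trajectory of every schedule satisfies $\eta\ge\eta_\infty$. If $\omega\le m$, where $0<m<\infty$, then $\eta\ge\eta_m$.*

*Proof.* Put $u=\log(y/x)$, $a=\sum_i a_iy_i/y$ and $s=\sum_i s_iy_i/y$. The pair $(a,s)$ satisfies (2.1), and

$$
\dot u=\delta-az,\qquad \dot v=-G+sy,\qquad \dot W=(a-s)yz\ge(1-\kappa)ayz. \tag{3.1}
$$

In particular,

$$
v(T)\le v(0)-GT+SY(T). \tag{3.2}
$$

If $\eta<G/S$, then $z\le\exp v$ decays exponentially. Hence $u\to\infty$ and $y\to1$, a contradiction. So $\eta\ge\eta_\infty$.

Assume now that $\omega\le m$, so that $W(T)=O(\log T)$. Suppose that $\eta<\eta_m$. By (2.3), there is $\rho\in(1,\Lambda^{1/m})$ with

$$
S-G/\eta<\delta(1-1/\rho). \tag{3.3}
$$

*Step 1: two differential inequalities.* The replicator equation gives

$$
\dot y=y(\delta x+\gamma z)-yz\,[a(1-y)+sy]. \tag{3.4}
$$

Thus $\dot y\ge\delta y(1-y)-ayz$, and (3.1) yields

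$$
\int_0^Ty(1-y)\,dt=O(\log T). \tag{3.5}
$$

Let $\nu=(A-\gamma)/(A-S)>1$, so that $\nu/(\nu-1)=\Lambda$. By (2.1),

$$
a-\gamma\le\frac aA(A-\gamma)=\nu(1-\kappa)a\le\nu(a-s).
$$

Dropping the term $\delta xy$ in (3.4), we obtain $-\dot y\le yz[a-\gamma-(a-s)y]\le(\nu-y)\dot W$. Equivalently,

$$
\dot W\ge\frac{d}{dt}\log(\nu-y). \tag{3.6}
$$

*Step 2: outbreaks.* Fix $\varepsilon\in(0,1/3)$. An *outbreak* begins at the first time, after any previous outbreak, at which $y\ge1-\varepsilon$. It ends when $y$ next equals $\varepsilon$. We have $y\ge\varepsilon$ during outbreaks and $1-y\ge\varepsilon$ outside them. By (3.5), $Y(T)$ differs by $O(\log T)$ from the time spent in outbreaks up to $T$. Since $\eta<1$, every outbreak ends.

By (3.6), each outbreak increases $W$ by at least

$$
\lambda_\varepsilon=\log\frac{\nu-\varepsilon}{\nu-1+\varepsilon}>0 .
$$

So only $O(\log T)$ outbreaks end before time $T$.

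Call an outbreak *long* if its duration is at least the square root of its ending time, and *short* otherwise. For $T\ge2$, a short outbreak that meets $[0,T]$ ends by time $2T$. The short outbreaks therefore occupy $O(\sqrt T\log T)$ of $[0,T]$. Since $\eta>0$, there are infinitely many long ones. Denote their ending times by $T_j$ and their durations by $d_j$, and let $H_j=d_1+\dots+d_j$. Then

$$
Y(T_j)=H_j+o(T_j). \tag{3.7}
$$

*Step 3: growth of the long outbreaks.* At the beginning of an outbreak $u\ge0$, and during it $az\le ayz/\varepsilon$. Hence (3.1) gives

$$
u(T_j)\ge\delta d_j-O(\log T_j).
$$

The right side is positive for large $j$. At such a time $T_j$ we have $x<y=\varepsilon$, so $z>y$ and $v(T_j)>u(T_j)$. Together with (3.2) and (3.7), this gives

$$
\delta d_j\le SH_j-GT_j+o(T_j). \tag{3.8}
$$

It follows that $H_j\ge(G/S-o(1))T_j$. Also $H_j\le(\eta+o(1))T_j$ by (3.7). Dividing (3.8) by $H_j$, we find

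$$
\delta\,(1-H_{j-1}/H_j)\le S-G/\eta+o(1).
$$

By (3.3), $H_j\le\rho H_{j-1}$ for all large $j$. Consequently $\log T_j\le j\log\rho+O(1)$, whereas $W(T_j)\ge j\lambda_\varepsilon$. Thus $\omega\ge\lambda_\varepsilon/\log\rho$. Letting $\varepsilon\to0$ gives $\omega\ge\log\Lambda/\log\rho>m$, a contradiction. ∎

The two theorems combine into our lower bound.

**Corollary 3.3.** *Under every schedule, $\eta\ge\eta_{k+1}$ for almost every initial state. Under every periodic schedule, $\eta\ge\eta_k$ for almost every initial state.*

This also settles the case of weak sanctions, in which (2.1) holds with $0<\kappa<1$ and $\kappa A\le\gamma$. Increase $A$ until $\kappa A$ slightly exceeds $\gamma$, and apply the corollary. As $\kappa A\downarrow\gamma$, we have $\Lambda\to\infty$ and $\eta_{k+1}\to1$. Hence in that case $\eta=1$ almost everywhere, under every schedule.

### 3.2. Trajectories near the boundary

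To attain the bounds we approximate trajectories by polygons. The approximation is familiar near heteroclinic cycles [6, 8]. We need an error that remains bounded, so we prove the version that we use.

Give the strategies $C,D_i,P$ the *scores* $\ell_C=0$, $\ell_{D_i}=u_i$ and $\ell_P=v$. The frequency $x_j$ of strategy $j$ is proportional to $\exp\ell_j$. System (2.2) reads $\dot\xi=\sum_jx_jV_j$, where

$$
V_C=(\delta,\dots,\delta,-G),\quad V_{D_i}=V_C+(0,\dots,0,s_i),\quad V_P=V_C-(a_1,\dots,a_k,0).
$$

Consider a piecewise constant schedule on $[0,t_*]$. A *guide path* is a continuous, piecewise affine path $X$ with finitely many *switching times* in $(0,t_*)$ and the following properties.

1. Away from the switching times, exactly one strategy $j$ has the largest score, and $X$ moves with velocity $V_j$. We say that $j$ leads.
2. At a switching time exactly two strategies have the largest score, and the lead passes from one, $j$, to the other, $j'$. The schedule is constant near this time. The linear function $L=\ell_{j'}-\ell_j$ satisfies $LV_j>0$ and $LV_{j'}>0$.

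To each switch we attach the usual saltation map [4],

$$
e\longmapsto e+\frac{Le}{LV_j}\,(V_{j'}-V_j). \tag{3.9}
$$

Let $M$ be the composition of these maps in chronological order.

**Lemma 3.4.** *For every guide path there are $\theta,C_0,d_*>0$ with the following property. Let $d\ge d_*$ and $|e|\le\theta d$. Slow the schedule down by the factor $d$, and start from $\xi(0)=dX(0)+e$. Then*

$$
|\xi(t)-dX(t/d)|\le C_0(1+|e|)\quad\text{for }0\le t\le dt_*,
$$

$$
|\xi(dt_*)-dX(t_*)-Me|\le C_0 .
$$

*Proof.* The assertion is preserved under concatenation of paths, after adjusting the constants. It is enough to treat an interval without a switch and a short interval around one switch.

Without a switch, the leader has a margin of at least some $2\beta>0$ along $X$. Take $\theta$ small. As long as the deviation $\xi(t)-dX(t/d)$ has norm at most $2\theta d$, the same strategy leads along $\xi$ by at least $\beta d$. The deviation then changes by $O(d\exp(-\beta d))$ in total. For large $d$ it never reaches norm $2\theta d$, and both estimates follow.

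Now consider a switch from $j$ to $j'$ at time $\bar t$. Velocities are bounded. We can therefore take the interval so short, and $\theta$ so small, that along $\xi$ both $j$ and $j'$ exceed all other scores by $\beta d$, for some $\beta>0$. Put $g=L\xi$ and $f=1/(1+\exp(-g))$. Then

$$
\dot\xi=V_j+f\,(V_{j'}-V_j)+O(\exp(-\beta d)).
$$

For large $d$ this gives $\dot g\ge\beta':=\tfrac12\min(LV_j,LV_{j'})$. Hence the integral of $f$ over the times with $g\le0$ is at most $1/\beta'$. So is the integral of $1-f$ over the times with $g\ge0$.

While $g\le0$, we thus have $g(t)=Le+(t-d\bar t)LV_j+O(1)$. For small $\theta$ and large $d$, it follows that $g$ vanishes inside the interval, at a time

$$
\hat t=d\bar t-\frac{Le}{LV_j}+O(1).
$$

Throughout the interval,

$$
\xi(t)=\xi(0)+tV_j+(t-\hat t)_+(V_{j'}-V_j)+O(1).
$$

The path $dX(t/d)$ satisfies the same formula exactly, with $dX(0)$ and $d\bar t$ in place of $\xi(0)$ and $\hat t$. Subtraction proves both estimates. ∎

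We now define the basic polygon in the $(u,v)$ plane. For $1<\rho\le\Lambda$, put

$$
\bar a=\gamma+\sigma\rho,\qquad Q=\frac12\Big(\frac\delta\rho-\frac{\delta\sigma}G,\ \frac\delta\rho\Big).
$$

Let $(\bar u,\bar v)$ be the piecewise affine path through the points

$$
Q,\qquad(-\delta\sigma/G,\,0),\qquad(0,\,-\sigma),\qquad(\delta,\,\delta),\qquad\rho Q \tag{3.10}
$$

at the respective times

$$
0,\qquad t_1=\frac{\delta}{2\rho G},\qquad t_2=t_1+\frac\sigma G,\qquad t_3=t_2+1,\qquad t_4=t_3+\rho t_1 .
$$

Its velocities are $(\delta-\bar a,-G)$, $(\delta,-G)$, $(\delta,S-G)$ and $(\delta-\bar a,-G)$. The successive leaders are $P,C,D,P$.

**Lemma 3.5.** *Suppose that a trajectory admits times $T_n$ and scales $d_n>0$ with*

$$
\frac{d_{n+1}}{d_n}\to\rho,\qquad \frac{T_{n+1}-T_n}{d_n}\to t_4,\qquad \frac{v(T_n+td_n)}{d_n}\to\bar v(t)\ \text{ uniformly on }[0,t_4].
$$

*If also $\int_0^\infty\sum_i(S-s_i)y_i\,dt<\infty$, then $\eta=G/[S-\delta(1-1/\rho)]$.*

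*Proof.* By (2.2), $SY(T)=GT+v(T)+O(1)$. Since $T_n/d_n\to t_4/(\rho-1)$ and $\dot v$ is bounded,

$$
\limsup_{T\to\infty}\frac{v(T)}T=\max_{0\le t\le t_4}\frac{\bar v(t)}{t+t_4/(\rho-1)} .
$$

The ratio on the right has the same value at $0$ and $t_4$. It decreases on $[0,t_1]$ and $[t_3,t_4]$, is nonpositive on $[t_1,t_2]$, and is monotone on $[t_2,t_3]$. Its maximum is therefore at $t_3$. With $\delta'=\delta(1-1/\rho)$, the value there is $G\delta'/(S-\delta')$. Hence $\eta=G/(S-\delta')$. ∎

### 3.3. An optimal schedule

Lowering the sanctions while punishers lead makes the polygon grow by a factor $\rho<\Lambda$. The difficulty is that the regulator cannot see who leads. All the trajectories concerned must keep to the timetable, so their deviations from it must not outgrow the polygon. We arrange this by choosing the sanctions at the moment when cooperators take over from punishers.

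**Theorem 3.6.** *Let $k\ge1$, and let $K$ be a compact set of interior states. There is a piecewise constant schedule, with $s_i=\kappa a_i$, under which $\eta=\eta_{k+1}$ for every initial state in $K$.*

*Proof.* Take $\rho=\Lambda^{1/(k+1)}$, so that $S<\bar a<A$. We regard $Q$ as a point of $\mathbb R^{k+1}$ whose coordinates $u_i$ are all equal.

*Step 1: one round.* Define

$$
\mu_i=\Lambda\mathbf 1_{\{i=1\}}+\mathbf 1_{\{i=k\}},\qquad \alpha_i=A-\frac{\delta\sigma}{S}\mu_i .
$$

We have $0<\alpha_i\le A$, because

$$
S\alpha_i\ge SA-\delta\sigma(\Lambda+1)=(A-\delta)(S-\delta)+\delta(2\gamma-\delta)>0 .
$$

For a small $\varepsilon>0$, let $s_i=\kappa a_i$ and

$$
a_i(t)=\begin{cases}a_i^-,&0\le t<t_1-\varepsilon,\\ \alpha_i,&t_1-\varepsilon\le t<t_1+\varepsilon,\\ A,&t_1+\varepsilon\le t<t_3+\varepsilon,\\ a_i^+,&t_3+\varepsilon\le t\le t_4 .\end{cases} \tag{3.11}
$$

The constants $a_i^\pm$ are determined by

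$$
\int_0^{t_1}(a_i-\bar a)\,dt=\varepsilon\mathbf 1_{\{i\ne1\}},\qquad \int_{t_3}^{t_4}(a_i-\bar a)\,dt=-\varepsilon\mathbf 1_{\{i\ne1\}} .
$$

Thus $a_i^\pm=\bar a+O(\varepsilon)$, and these values lie in $(\gamma,A)$ when $\varepsilon$ is small.

Let $X$ start at $Q$ and follow $V_P,V_C,V_{D_1},V_P$, switching at $t_1,t_2,t_3$. Along $X$ we have $v=\bar v$ and $u_i=\bar u+O(\varepsilon)$. On $[t_1,t_3]$ we have exactly $u_1=\bar u$, and $u_i=\bar u-\varepsilon$ for $i\ne1$. Moreover $X(t_4)=\rho Q$.

We check that $X$ is a guide path for small $\varepsilon$. On $[0,t_1]$ the difference $\bar v-\bar u$ has a positive lower bound, so $P$ leads on $[0,t_1)$. By (3.10), $C$ leads on $(t_1,t_2)$ and $D_1$ leads on $(t_2,t_3)$. After $t_3$ we have $v>0$, and each $v-u_i$ increases at the rate $a_i-\gamma>0$, so $P$ leads again. At each switch only two strategies share the lead. The pairs $(LV_j,LV_{j'})$ are $(G,G)$, $(\delta,\delta)$ and $(\sigma,A-\gamma)$, all positive. We fix such an $\varepsilon$.

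*Step 2: the deviation map.* Write a deviation as $(e_1,\dots,e_k,-G\tau)$. The coefficients $Le/LV_j$ in (3.9) at the three switches are

$$
\tau,\qquad \tau_1=\frac{e_1+\alpha_1\tau}{\delta},\qquad \tau_2=\frac{(S-\delta)\tau_1-G\tau}{\sigma}.
$$

The image under $M$ is therefore $(e_1',\dots,e_k',-G\tau')$, where

$$
e_i'=e_i+\alpha_i\tau-A\tau_2,\qquad \tau'=\tau+\frac SG(\tau_2-\tau_1)=\frac{S\tau_1-\gamma\tau}{\sigma}.
$$

Introduce $E_i=[Se_i+A(S-\delta)\tau]/(\delta\sigma)$. Using the identity $S\tau_2-(S-\delta)\tau'=\delta\tau$ and the definition of $\alpha_i$, we obtain

$$
E_i'=E_i-\mu_i\tau,\qquad \tau'=E_1+(\Lambda-\mu_1)\tau. \tag{3.12}
$$

After each round we rename the classes: class $i+1$ becomes class $i$, and class $1$ becomes class $k$. Denote this permutation by $\Pi$. It fixes $Q$. Take the linear coordinates

$$
\zeta_0=\tau,\qquad \zeta_i=E_i\ \ (1\le i<k),\qquad \zeta_k=E_k-\tau .
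$$

By (3.12), for every $k\ge1$,

$$
\Pi M:\ (\zeta_0,\dots,\zeta_k)\longmapsto(\zeta_1,\dots,\zeta_k,-\Lambda\zeta_0).
$$

Hence $U=\Pi M/\rho$ satisfies

$$
U^{k+1}=-I. \tag{3.13}
$$

In particular, the powers $U^n$ and the sums $I+U+\dots+U^n$ are bounded.

*Step 3: the start.* While all classes are treated alike, the ratios $y_i/y$ are constant, and $(u,v)$ solves the system with one class.

Under $(a,s)=(A,S)$, a guide path that starts on the ray through $(\delta,-G)$ first moves to the diagonal $u=v$. It then moves straight to the negative $u$-axis, crossing the ray through $Q$ on the way. By scaling, there are $\chi,t_0>0$ such that the guide path from $\chi(\delta,-G)$ reaches $Q$ at time $t_0$.

Let $R$ be large. First suspend all sanctions for a time $\chi R$. This translates $(u,v)$ by exactly $\chi R(\delta,-G)$. Then apply $(A,S)$ to all classes for a time $t_0R$. By Lemma 3.4, every initial state in $K$ arrives at a point $RQ+e^{(0)}$, where $|e^{(0)}|$ is bounded independently of $R$.

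*Step 4: infinitely many rounds.* In round $n=0,1,2,\dots$, apply (3.11) slowed down by the factor

$$
d_n=(R+n)\rho^n,
$$

and then rename the classes. Write the state at the beginning of round $n$ as $d_nQ+\rho^nw_n$, so that $w_0=e^{(0)}$. Note that $\rho d_n-d_{n+1}=-\rho^{n+1}$. As long as $|w_n|\le\theta(R+n)$, Lemma 3.4 gives

$$
w_{n+1}=Uw_n-Q+O(\rho^{-n}),
$$

with a constant independent of $n$ and $R$.

By (3.13), this recursion implies $|w_n|\le C_1$, where $C_1$ does not depend on $n$, on $R$ or on the initial state in $K$. Choose $R$ so large that also $R\ge d_*$ and $\theta R\ge C_1$. By induction, the recursion and the bound then hold for all $n$.

Throughout round $n$, the deviation from the scaled guide path is thus $O(\rho^n)=o(d_n)$. Furthermore, $s_i\ne S$ only on the parts of the round that correspond to $[0,t_1+\varepsilon]$ and $[t_3+\varepsilon,t_4]$. On these intervals every $u_i$ stays a fixed distance below the leading score along $X$. So there $y=O(\exp(-\beta d_n))$ for some $\beta>0$, and $\int_0^\infty\sum_i(S-s_i)y_i\,dt$ is finite. Lemma 3.5 gives $\eta=\eta_{k+1}$. ∎

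By Theorem 3.2, this schedule has $\omega\ge k+1$ throughout $K$. Hence the constant $k+1$ in Theorem 3.1 is also best possible.

### 3.4. Constant sanctions and exact knowledge of the state

It remains to attain $\eta_1$ and $\eta_\infty$. We treat all classes alike and work in the $(u,v)$ plane. Let $\xi^*$ be the interior equilibrium for $(a,s)=(A,S)$, at which $y=G/S$ and $z=\delta/A$.

We use the following theorem of Zeeman [19]; see also [8, Section 7.7]. Suppose that the boundary of a three-strategy replicator system with linear payoffs is a heteroclinic cycle of three hyperbolic saddles. If the product of the contracting rates exceeds the product of the expanding rates, then every interior orbit other than the equilibrium has the whole boundary as its limit set.

Here the ratio of the two products is $\Lambda>1$. Every orbit other than $\xi^*$ therefore spirals out to infinity in the $(u,v)$ plane, and meets every ray at arbitrarily large distances.

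Part (i) of the next theorem is an instance of Gaunersdorfer's description of heteroclinic time averages [6]. We include the short derivation.

**Theorem 3.7.** *(i) Under the constant schedule $(A,S)$, every initial state with $(u,v)\ne\xi^*$ has $\eta=\eta_1$.*

*(ii) For every initial state there is a schedule, depending on that state, under which $y=\eta_\infty$ from some time on.*

*Proof.* (i) For $\rho=\Lambda$ we have $\bar a=A$, so (3.10) is a guide path for the constant schedule. The orbit passes through $dQ$ for some arbitrarily large $d$. By Lemma 3.4, after a further time $dt_4$ it is at $\Lambda dQ+O(1)$. There its velocity is exponentially close to $V_P$, which is transversal to the ray through $Q$. Within a bounded time before or after, it is therefore at $d'Q$ with $d'=\Lambda d+O(1)$. Iterating, we obtain the hypotheses of Lemma 3.5 with $\rho=\Lambda$.

(ii) At $\xi^*$, use $(A,S)$ forever. From any other state, use $(A,S)$ until the orbit meets the ray $\{\xi^*-t(\delta,-G):t>0\}$. Then suspend all sanctions. The state moves along this ray with velocity $(\delta,-G)$ and reaches $\xi^*$ in finite time. At that moment restore $(A,S)$. ∎

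For $k=1$, part (i) and Corollary 3.3 show that the constant schedule $(A,S)$ is optimal among all periodic schedules, up to null sets of initial states. Part (ii) shows that the first bound of Theorem 3.2 is attained. It also shows that "almost every" cannot be replaced by "every" in Corollary 3.3.

## 4. Numerical examples

We illustrate the results by evaluating the formulas above. No simulations are involved.

### 4.1. Optimal levels of defection

Example I uses the parameters of Fig. 3 of [12]: $N=5$, $r=3$, $c=1$, $G=B=0.5$, $h=b=0.4$, $p=1$ and $q=0.8$. These give $\delta=0.4$, $A=1.68$ and $S=1.28$.

Example II has cheaper enforcement: $N=5$, $r=2$, $c=1$, $G=0.1$, $B=0.375$, $h=b=0.25$, $p=1$ and $q=0.8$. These give $\delta=0.6$, $A=1.1$ and $S=0.8$.

| Policy | Optimum | Example I ($\Lambda=39/19$) | Example II ($\Lambda=4$) |
|---|---|---|---|
| Constant or periodic, one class | $\eta_1$ | 0.4652 | 0.2857 |
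| Arbitrary schedule, one class | $\eta_2$ | 0.4313 | 0.2000 |
| Arbitrary schedule, two classes | $\eta_3$ | 0.4185 | 0.1730 |
| Exact knowledge of the state | $\eta_\infty$ | 0.3906 | 0.1250 |

The improved policies never impose a larger sanction than the best constant one. The whole gain comes from lowering sanctions at suitable times.

### 4.2. The deviation map

Take Example II with $k=1$. Then $\rho=2$, $\bar a=0.9$ and $\alpha_1=0.725$. The three saltation maps give

$$
M=\begin{pmatrix}12&-11\\8&-7\end{pmatrix}\begin{pmatrix}1&0\\4/3&1\end{pmatrix}\begin{pmatrix}1&-29/4\\0&1\end{pmatrix}=\frac13\begin{pmatrix}-8&25\\-4&8\end{pmatrix}.
$$

Thus $M^2=-4I$. Over two rounds, deviations grow by the factor four, as does the polygon.

If $\alpha_1$ were replaced by $A$, the entry $-29/4$ would become $-11$, and $M$ would have eigenvalues $1$ and $4$. The determinant would be unchanged, but typical deviations would outgrow a polygon that only doubles in each round.

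## 5. Conclusions

We have determined how far time-dependent sanctions satisfying (2.1) can improve the heteroclinic regime of [12]. In the original model, periodic campaigns bring no gain for almost every initial state. An aperiodic schedule can replace the saddle ratio $\Lambda$ by its square root in the level of defection, and no schedule does better on a set of positive volume. Each further class of violators raises the order of the root by one. For no finite number of classes does a schedule reach, on such a set, the level available to a regulator who knows the state exactly.

The closest earlier results are the classification in [12] and the time averages of Gaunersdorfer [6], both for constant parameters. Volume arguments were used in [3, 5] to prove instability and escape from interior regions, and in control theory to bound the information needed for stabilization [15]. Equalizing growth rates by mixing directions is the idea behind vibrational control [13] and stabilization by noise [2]. What we add is the trade-off between loss and defection in Theorem 3.2, the exact optimum that follows from it, and a schedule that attains this optimum.

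Our results concern an infinite population without mutation, and the upper limit of average defection. Along the optimal schedules some frequencies become exponentially small, so finite populations require a separate analysis. Two questions remain within the present model. The schedule of Theorem 3.6 depends on the compact set $K$, and we do not know whether one schedule can be optimal for almost every initial state. For $k\ge2$, we have only shown that the periodic optimum lies between $\eta_k$ and $\eta_1$.
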